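# How much entanglement must be destroyed to vouch for every pair?

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a quantum network cannot vouch for every entangled pair by measuring a random few. They can if they store pairs and check parities of whole blocks, but each standard check destroys one Bell pair. We ask whether this price is necessary. With noiseless local operations, it is not. We construct an entangled state of $m$ qubits per user that performs of order $m^2$ successive checks on perfect blocks. It returns each block exactly, and at every check it would reject a wrong Bell state with probability at least $1/8$. No state of that size does better by more than a constant factor.

This fixes the cost of a promise about every pair against an arbitrary network. Consider protocols that handle a perfect stream without error, at a fixed fidelity threshold in $(1/2,1)$ and a fixed risk in $(0,1/2]$. With $m$ qubits of memory, the least fraction of the perfect stream that is lost is $\Theta(1/m^2)$. For stabiliser protocols, including hashing, it is $\Theta(1/m)$. Our protocol uses two secret shared bits per lost pair. The converse bounds the chance of detecting an error in terms of the entanglement destroyed and the spread of the Schmidt spectrum. The results are asymptotic, have very large constants, and give no rate for noisy links.

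## 1. Introduction

Rajpal and Mattarock recently asked what a quantum network can promise about the pairs it delivers [1]. They showed that testing pairs one at a time certifies an average, but cannot exclude a rare bad pair when most pairs are kept. Their promise about every pair therefore rests on a physical model.

Users with quantum memory have another option. They can hold a block of pairs, measure a few random parities of it, and release the block only if all are correct [2–5]. This needs no model. Each parity costs one Bell pair, or *ebit*, so a memory of $m$ qubits loses a fraction of order $1/m$ of the stream. The loss occurs even if the network never makes a mistake.

The price of one ebit looks natural. Telling two equally likely Bell states apart without disturbing them does cost one ebit on average [7]. But a user of a good network almost always gets the same answer, and cares about the cost of that answer. So we ask: **how much entanglement must be destroyed to learn that nothing is wrong?**

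We answer in three steps, for noiseless local operations and checks that never harm a perfect block. First, we build a reusable *probe* of $m$ qubits per user that spends only $O(1/m)$ ebits per check on perfect blocks. Second, we prove that no protocol using local operations and classical communication (LOCC) spends less, up to a constant. Third, we turn these results into matching bounds for a stream in which every pair is checked before release.

> **Box 1 | The idea in plain words.**
>
> **A weak look is cheap.** A faint interaction between the two users needs only a small fraction of an ebit. It is also very unlikely to reveal an error.
>
> **Many looks at once.** The users split their apparatus into many quantum branches, and each branch takes one weak look. If the block is good, each branch pays only for its own look. If it is bad, the faint signals interfere and make a loud one.
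>
> **Hiding the bill.** Interference fails if the leftover entanglement records which branch paid. The users therefore keep a supply whose size is in superposition.
>
> **The limit.** A finite memory can hide only so much, and this sets the least possible cost.

## 2. Results

### 2.1 A probe of $m$ qubits can make $m^2$ checks

The probe contains a shared pointer, spread evenly over $K^2$ positions. There is one further position, $0$, which starts empty. A check visits the positions in turn. If the chosen parity of the block is wrong, each position is rotated towards $0$ by the angle $\pi/K$. If the parity is right, two half-rotations cancel.

For a wrong parity, $K^2$ amplitudes of order $1/K^2$ add up, and the pointer reaches $0$ with constant probability. A nonlocal rotation by an angle of order $1/K$ costs of order $1/K$ ebits [11], and only the branches that take part pay for it. On a perfect block each branch therefore pays of order $1/K$. On a wrong block the branch at $0$ pays of order $K$. A supply whose size is uncertain by of order $K$ ebits hides this difference, and it lasts for $K^2$ perfect blocks (Theorem 1).

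### 2.2 No probe can make more

The *spread* $\Delta$ of a pure state measures how unequal its Schmidt coefficients are. It is zero for stabiliser states and at most $m$ for $m$ qubits per user. We show that a check which never rejects a perfect block, and rejects a given Pauli error with probability at least $1/8$, must destroy at least of order $1/(\Delta+4)$ ebits (Theorem 3). The bound does not depend on the number of rounds or on the size of the block. So $m^2$ checks are optimal, and a probe without spread can make only of order $m$.

### 2.3 Promising every pair loses a fraction of order $1/m^2$

Now let each check cover a block of order $m$ pairs, and let the users rebuild worn probes from pairs they have just checked. They then lose of order $m$ pairs in every $m^3$. If they stop at the first rejection, the probability that they ever release a bad pair stays below a chosen level, however long the stream and whatever the network does. This loss is optimal (Theorem 2 and Table 1).

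**Table 1.** Performance on a perfect stream with $m$ qubits per user, under Definitions 1 and 2, at a fixed threshold in $(1/2,1)$ and a fixed risk in $(0,1/2]$.

| Protocols | Checks per probe | Least fraction lost |
|---|---|---|
| No spread (includes stabiliser protocols) | $\Theta(m)$ | $\Theta(1/m)$ |
| All LOCC protocols | $\Theta(m^2)$ | $\Theta(1/m^2)$ |

## 3. Discussion

**What a promise costs.** A promise about every pair needs neither a model nor a fixed amount of entanglement per check. To lose only a fraction $p$ of a perfect stream, a memory of order $p^{-1/2}$ is necessary and sufficient. Stabiliser protocols need order $p^{-1}$. For this task, a memory full of perfect Bell pairs is far from the best use of the memory.

**Limitations.** Local operations and storage are noiseless, and classical computation and communication are free. The loss is measured on a perfect stream, and on a noisy link our protocol will stop. The converse assumes that a perfect stream is handled exactly. We have not optimised the constants or the gate count, and the construction is not a proposal for present hardware.

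**Outlook.** Our memory bound grows logarithmically with the inverse risk, and we do not know whether this is optimal. It is also open whether spread helps when errors must be corrected as well as detected.

## 4. Related work

**Collective verification.** Random parity checks underlie hashing [2], the Lo–Chau security proof [3], purity-testing codes [4] and general purification [5]. Collective checks can certify a large ensemble while consuming a number of pairs that depends only on the confidence [6]. These methods consume at least one ebit per verdict. Our comparison protocol, and the step that starts our protocol, are of this known type.

**Nondestructive discrimination.** Lim, Hhan and Kwon [7] show that perfect nondestructive discrimination of $k$ equally likely orthogonal maximally entangled states costs at least $\log_2k$ ebits on average. Chu [8] studies the Bell pairs needed for distributed syndrome extraction. Our result is consistent with such bounds, since a wrong block can cost us the whole probe. Catalysts and batteries for local discrimination are studied in [9]. Harrow and Leung [10] use entangled reference states to save quantum communication in a nonlocal test.

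**Ingredients.** The weak gate with angle doubling is due to Cirac, Dür, Kraus and Lewenstein [11]. Superpositions of different amounts of entanglement come from embezzling, coherent state exchange and entanglement batteries [12–14]. Adesso and Fang [15] use such a battery to simulate channels, arranging equal mean consumption on all inputs. We make the consumption very unequal. Making one answer cheap by accumulating small amplitudes is the idea of interaction-free measurement [16], and it also appears in the quantum information cost of AND [17]. Spread was introduced in [18], and concave spectral monotones in [19].

**What is new.** To our knowledge, the vanishing entanglement cost per verdict, the two quadratic laws and Theorem 3 are new. The main technical step writes entanglement entropy as an integral of monotones that are also subharmonic. This carries a bound on the loss for one input state over to other inputs.

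## 5. Methods

Here we give the definitions, the theorems and the construction. Appendix A contains the proofs.

### 5.1 Setting and notation

The users are Alice and Bob, and $\Phi=(|00\rangle+|11\rangle)/\sqrt2$. A block of $w$ pairs is *perfect* if its state is $\Phi^{\otimes w}$. For a Pauli string $P$, every Bell-basis state of the block is an eigenvector of $P\otimes\bar P$. We write the eigenvalue as $(-1)^b$ and call $b$ the *parity*. It is $0$ for a perfect block. For any other Bell-basis state it is a fair bit when $P$ is uniform. The standard check measures $b$ with one ebit: the two halves control $P$ and $\bar P$ and are then measured in the $X$ basis.

Every LOCC operation has finitely many rounds and outcomes. Its *refined record* lists all Kraus outcomes, with discarded systems measured in the computational basis. Pure inputs stay pure given this record.

For a pure state, let $S$ be the entanglement entropy in nats, $r$ the Schmidt rank and $\lambda_{\max}$ the largest eigenvalue of the reduced state. The spread is
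$$\Delta=\ln(r\lambda_{\max}).$$
A protocol is *flat* if, on perfect inputs, the state it stores between inputs has $\Delta=0$ given the refined record. Protocols built from stabiliser states, Clifford gates, Pauli measurements and arbitrary classical control are flat. We write $h$ for the binary entropy in bits.

### 5.2 Probes and streams

**Definition 1 (Probe).** Fix $w\ge1$. An $m$-qubit probe is a pure state together with LOCC checks on successive blocks of $w$ pairs and a rule for retiring it. Both the checks and the rule may depend on the record. The probe occupies at most $m$ qubits per user between checks and receives no entanglement other than the blocks. After any history of perfect blocks that has not retired it, the next check must

1. accept a perfect block and return it exactly, and
2. reject each other Bell-basis state with probability at least $1/8$.

Each verdict comes before the next block arrives. The *lifetime* is the number of checks made when all blocks are perfect.

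**Theorem 1 (Checks per probe).** There are absolute constants $c>0$ and $m_0$ such that, for all $m\ge m_0$ and all $w$, some $m$-qubit probe has expected lifetime at least $cm^2$. Every $m$-qubit probe has expected lifetime at most $50m(m+4)$, and every flat one at most $200m$.

The standard check gives a flat probe of lifetime $m$.

**Definition 2 (Stream protocol).** The users start without entanglement and may share secret random bits. At each step the network gives each of them a qubit. They perform LOCC, and may release pairs or stop for good. The network may be adaptive and may keep quantum systems. It can read their messages, but cannot alter them or touch a delivered qubit.

- The *memory* is $m$ if each user keeps at most $m$ qubits between steps.
- The protocol is *exact* if, on a stream of copies of $\Phi$, it never stops and releases only copies of $\Phi$.
- Its *loss* is $\limsup_N(1-\mathbb E R_N/N)$, where $R_N$ counts the pairs released in the first $N$ steps of that stream.
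- Its *risk* at threshold $\tau$ is the supremum, over networks, of the probability that a released pair is ever *bad*. As in [1], this means that its fidelity to $\Phi$, given all classical records, is below $\tau$. Released pairs are left untouched in this definition.

**Theorem 2 (Memory against loss).**

(a) For all $p,\alpha,\tau\in(0,1)$ there is an exact protocol with loss at most $p$, risk at most $\alpha$ and memory at most
$$\frac{C}{\sqrt p}\,\ln\frac{2}{\alpha(1-\tau)},$$
where $C$ is an absolute constant. It uses two secret shared bits for each pair it consumes.

(b) Let $1/2<\tau<1$ and $\kappa=1-h(\tau)$. Every exact protocol with memory $m\ge1$ and risk at most $1/2$ has loss at least
$$\frac{\kappa}{100\,m(m+4)}.$$
If it is flat, its loss is at least $\kappa/(400m)$.

Hashing successive blocks of $m$ pairs is flat and has loss $O(1/m)$ at fixed $\alpha$ and $\tau$ [2–4]. Both lower bounds are therefore tight in $m$.

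### 5.3 The converse inequality

**Theorem 3 (Detection needs loss or spread).** Let $\psi$ be a pure state with spread $\Delta$. Let $U$ be a unitary on Alice's side that commutes with her reduced state. Suppose an LOCC operation turns $\psi$ into $\psi_y$ with probability $p_y$, where $y$ is the refined record, and put
$$\ell=S(\psi)-\sum_yp_yS(\psi_y).$$
Let $\mathcal E$ be a set of records on which Alice's whole output has dimension at most $d$. Then
$$\mathbb P_{U\psi}(\mathcal E)\le3(\Delta+4)\big[\ell+d\,\lambda_{\max}\,\mathbb P_\psi(\mathcal E)\big]+\frac1{12}.$$

The term containing $d$ vanishes for an alarm that never sounds on $\psi$. We need it for stream protocols, which might respond to an attack by silently withholding pairs.

### 5.4 Construction of the probe

**Registers.** Let $K=2^J\ge16$ and $L=K^2$. For $j=1,\dots,J$ put
$$\theta_j=\frac{\pi}{2^{j+1}},\qquad \xi_j=\cos\theta_j|00\rangle+\sin\theta_j|11\rangle,\qquad n_j=3200\,j(j+1)2^jK.$$
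Each user has a pointer with values $0,\dots,L$ and a work qubit in $|0\rangle$. For each $j$, each user also has a tape of $2n_j$ qubits and a cyclic counter with values $1,\dots,2n_j$. The users share one spare ebit.

Let $|t\rangle_j$ be the state in which both counters equal $t$, the first $t$ pairs of cells on tape $j$ hold $\xi_j$, and the rest hold $|00\rangle$. For a vector $c=(c_1,\dots,c_J)$ of nonnegative integers, define its *wear* as $\delta(c)=\sum_jc_j/n_j$. When $\delta(c)<1$, put
$$g_c=\bigotimes_j\frac1{\sqrt{n_j}}\sum_{t=n_j+1}^{2n_j}|t-c_j\rangle_j .$$
Then
$$\langle g_0|g_c\rangle=\prod_j(1-c_j/n_j)\ge1-\delta(c).\tag{1}$$
The ideal probe state is
$$\Omega=\frac1K\sum_{i=1}^L|ii\rangle\otimes g_0 .$$
The actual initial state $\tilde\Omega$ is a truncation of $\Omega$ that fits in $O(K)$ qubits (Lemma 2).

**One check.** The users draw a uniform Pauli string $P$ and perform steps $i=1,\dots,L$. In step $i$ a pointer is *active* if its value is $0$ or $i$. Define
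$$G_1=\big(|0\rangle\langle i|-|i\rangle\langle0|\big)_A\otimes\big(|0\rangle\langle i|+|i\rangle\langle0|\big)_B,\qquad G_2=-G_1\otimes(P\otimes\bar P).$$
On active pointers, each of these is a product of local unitaries and squares to $-1$.

First for $G=G_1$ and then for $G=G_2$, the users make the following *attempts*, for $j=J,J-1,\dots,1$. Conditions on quantum registers are coherent controls.

1. Each user whose pointer is active swaps the work qubit with the cell of tape $j$ named by the counter, and lowers the counter by one.
2. Each user whose pointer is active and whose work qubit is $1$ applies their factor of $G$.
3. Both measure the work qubit in the $X$ basis, announce the result and reset the qubit. If the results agree, the attempts for this $G$ end.

If no attempt gives agreement, each user whose pointer is active applies their factor of $G$.

After step $L$, Alice measures whether her pointer is $0$. If it is not, they accept. If it is, we say there is an *alarm*. They then measure $b$ with the spare ebit and reject exactly when $b=1$.

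**Retirement.** From the record, the users compute the normalised state the probe would have if every block had been perfect. They retire it after an alarm, after $L$ checks, or when this state is more than $0.1$ from $\Omega$ in norm.

## Appendix A. Proofs

We use two classical tools.

- *Ville's inequality* [20]: a nonnegative supermartingale with initial mean $a$ ever reaches $x$ with probability at most $a/x$.
- *Chernoff's bound*: a sum of independent variables in $[0,1]$ with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

### A.1 The probe

Call a probe state *diagonal* if it lies in the span of the basis vectors on which Alice's and Bob's registers agree. Every operation in the $L$ steps, and the alarm measurement, preserves this span. On it, the block is touched only through $P\otimes\bar P$. So a check with a diagonal probe commutes with a Bell measurement of the block, and it accepts and returns a perfect block exactly.

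**Lemma 1 (One step).** Fix the record of step $i$, and let $c_j$ count its attempts at level $j$. Let the block be a Bell-basis state of parity $b$. Up to a factor $1/2$ per attempt, the step acts on $|aa\rangle g_{c'}$ as follows. If $a\notin\{0,i\}$, it does nothing. If $a\in\{0,i\}$ and $\delta(c+c')<1$, it gives
$$e^{b\pi G_1/K}|aa\rangle\,g_{c+c'} .$$

*Proof.*

1. For an inactive pointer the work qubits stay in $|00\rangle$, and each pair of results has amplitude $1/2$.
2. For an active pointer, the attempt at level $j$ moves one $\xi_j$ into the work qubits. It then applies $\frac12(\cos\theta_j\pm\sin\theta_j\,G)=\frac12e^{\pm\theta_jG}$, with the plus sign on agreement.
3. Since $\theta_{j-1}=2\theta_j$, the total angle after disagreements at levels $J,\dots,j$ is $\theta_J-2\theta_j$. An agreement at the next level brings it to $\theta_J$. After a disagreement at level $1$, so does the final $G=e^{\pi G/2}$.
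4. On the block, $G_2=-(-1)^bG_1$. Hence $e^{\theta_JG_2}e^{\theta_JG_1}=e^{2b\theta_JG_1}$, and $2\theta_J=\pi/K$. ∎

On records to which Lemma 1 applies throughout, the results therefore have the probabilities of independent fair coins. Under this *fair law* the steps are independent, and each gate reaches level $j$ with probability $2^j/K$. Put $\varepsilon=1/1600$. The wear of one step has mean $\sum_j2\cdot2^j/(Kn_j)\le\varepsilon/L$, and it is at most $\sum_j2/n_j\le\varepsilon/(2K)$. By Chernoff's bound,
$$\mathbb P_{\rm fair}\big(\text{the total wear of }L\text{ given steps exceeds }2\varepsilon\big)\le e^{-2K/3}.\tag{2}$$

**Lemma 2 (Size).** There is a diagonal unit vector $\tilde\Omega$ with $\|\tilde\Omega-\Omega\|^2\le2\cdot10^{-5}$ such that the probe started in $\tilde\Omega$ always fits in $B=O(K)$ qubits per user, including the spare ebit.

*Proof.*

1. Let $\nu$ be the product distribution on the contents of all tapes in which each cell of tape $j$ is $1$ with probability $\sin^2\theta_j\le1/2$. Its entropy is
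$$\eta=\sum_j2n_j\,h(\sin^2\theta_j)=O\Big(K\sum_jj^32^{-j}\Big)=O(K).$$
2. Let $T=\{x:\nu(x)\ge2^{-10^5\eta}\}$. Then $|T|\le2^{10^5\eta}$, and Markov's inequality gives $\nu(T)\ge1-10^{-5}$. Changing a $1$ to a $0$ keeps a string in $T$.
3. In $\Omega$, Alice's tapes are distributed as a sample of $\nu$ with some cells set to $0$. Projecting her tapes onto $T$ thus removes weight at most $10^{-5}$. Let $\tilde\Omega$ be the normalised projection.
4. A check changes a tape only by clearing cells, so both users' tapes stay in the span of $T$. This span needs $O(K)$ qubits, and the other registers need $O(\log^2K)$. ∎

**Lemma 3 (Detection).** If the probe is within $0.1$ of $\Omega$ and $b=1$, the alarm probability is at least $1/4$.

*Proof.*

1. Start from $\Omega$. Let $c^{(i)}$ count the attempts in step $i$, and fix a record with total wear at most $2\varepsilon$. Put $\phi=\pi/K$.
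2. Position $i$ is untouched before step $i$. By Lemma 1, step $i$ multiplies the component at $0$ by $\cos\phi$, adds $K^{-1}\sin\phi\,g_0$ to it, and shifts the sum by $c^{(i)}$. In the normalised final state, the component at $0$ is
$$v=\frac{\sin\phi}{K}\sum_{i=1}^L(\cos\phi)^{L-i}\,g_{c^{(i)}+\dots+c^{(L)}} .$$
3. By (1),
$$\|v\|\ge\langle g_0|v\rangle\ge(1-2\varepsilon)\,\frac{\cot(\phi/2)}K\,\big(1-\cos^L\phi\big)>0.62 .$$
Here we used $K^{-1}\cot(\pi/2K)>0.634$ for $K\ge16$, and $\cos^L\phi\le e^{-\pi^2/2}<0.008$.
4. By (2), the square root of the alarm probability exceeds $0.6$. As a function of the initial probe vector, this square root is a seminorm bounded by the norm. Within $0.1$ of $\Omega$ it is therefore at least $0.5$. ∎

**Lemma 4 (Lifetime).** On perfect blocks, the probe makes $L$ checks with probability at least $0.9$.

*Proof.* Run $L$ checks up to and including their alarm measurements, ignoring retirement. Let $v_y$ and $\tilde v_y$ be the unnormalised vectors obtained from $\Omega$ and $\tilde\Omega$ after a partial record $y$. Work first with the law $\|v_y\|^2$.

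1. With $b=0$, Lemma 1 shows that position $i$ wears only in step $i$ of each check. By (2) and a union bound, all $L$ positions have total wear at most $2\varepsilon$ with probability at least $1-Le^{-2K/3}>0.99$.
2. On this event there is no alarm. After each check the normalised state is $K^{-1}\sum_i|ii\rangle g_{C_i}$ with every $\delta(C_i)\le2\varepsilon$. By (1), it is within $2\sqrt\varepsilon=0.05$ of $\Omega$.
3. The ratio $\|\tilde v_y-v_y\|^2/\|v_y\|^2$ is a nonnegative supermartingale, because each measurement preserves the sum of squared norms. It starts at or below $2\cdot10^{-5}$. By Ville's inequality it stays below $1/1600$ with probability at least $0.968$.
4. Both events hold with probability at least $0.95$. Then $\|\tilde v_y-v_y\|\le0.025\|v_y\|$, so the normalised vectors differ by at most $0.05$. The actual probe is within $0.1$ of $\Omega$ after every check and is not retired early.
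5. Under the actual law $\|\tilde v_y\|^2$, these records have probability at least $0.975^2\cdot0.95>0.9$. ∎

*Proof of existence in Theorem 1.* A wrong Bell-basis state has $b=1$ with probability $1/2$, so Lemma 3 gives rejection probability at least $1/8$. By Lemma 2 we may choose $K$ proportional to $m$. By Lemma 4 the expected lifetime is at least $0.9K^2$. ∎

### A.2 The stream protocol

*Proof of Theorem 2(a).* Let $s$ be the least integer with $(7/8)^s\le\alpha(1-\tau)$. Let $K$ be the least power of two with $K\ge\max(16,\sqrt{2/p})$, and put $w=sB$. To *twirl* a pair, the users apply $Q\otimes\bar Q$ for a uniform one-qubit Pauli operator $Q$, chosen with two fresh secret bits.

**Start.** Collect $w+s$ pairs and twirl them. Apply $V\otimes\bar V$ for a uniformly random Clifford operator $V$. Measure $s$ pairs in the $Z$ basis, and stop unless all results agree. Use the other $w$ pairs to prepare $s$ probes by teleportation.

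**Each later block.** Collect $w$ pairs and check them with all $s$ probes, using independent Pauli strings. Stop if any check rejects. For each retired probe, take $B$ pairs from the block, twirl them and prepare a replacement. Release the remaining pairs.

1. *Memory and loss.* The protocol is exact and its memory is $O(sK)$. On a perfect stream, successive probe lifetimes are independent and identically distributed, with mean at least $0.9K^2$. By the elementary renewal theorem the loss is at most $sB/(0.9K^2w)\le p$.

2. *Reduction to Bell states.* Imagine that every released pair is measured in the Bell basis. Let $\mathcal F$ be the event that some result is not $\Phi$. In computing $\mathbb P(\mathcal F)$ we may forget the twirl bits, since nothing else depends on them. A twirl then equals a Bell measurement. So the starting block is Bell-measured before its test, and every later accepted block is Bell-measured after its checks. As long as all earlier blocks were found perfect, the probes are diagonal and in their computed states. The measurement can then be moved before the checks.

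3. *The first imperfect block.* The event $\mathcal F$ requires that the first imperfect block is accepted. If this is the starting block, $V$ maps it to a uniformly random imperfect Bell-basis state. It passes with probability $(2^s4^w-1)/(4^{w+s}-1)\le2^{-s}$. If it is a later block, condition on the history and on its Bell state. The $s$ checks are then independent, and all accept with probability at most $(7/8)^s$. The events that the first imperfect block is block $1,2,\dots$ are disjoint. Hence $\mathbb P(\mathcal F)\le(7/8)^s$.

4. *Risk.* The imagined measurements do not affect any real record. Let $Z_t$ be the probability of $\mathcal F$ given all real records up to time $t$, including the twirl bits. This is a nonnegative martingale. A released pair that is bad at time $t$ forces $Z_t>1-\tau$. Ville's inequality bounds the risk by $(7/8)^s/(1-\tau)\le\alpha$. ∎

### A.3 Detection needs loss or spread

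Write bipartite vectors as matrices, so that a product operator $A\otimes A'$ acts as $Y\mapsto AYA'^{\mathsf T}$. The vector norm becomes the Hilbert–Schmidt norm. For $\gamma>0$ define
$$f_\gamma(\lambda)=\int_0^\gamma\ln^+(\lambda/x)\,dx=\begin{cases}\lambda,&\lambda\le\gamma,\\ \gamma+\gamma\ln(\lambda/\gamma),&\lambda\ge\gamma,\end{cases}\qquad H_\gamma(Y)=\operatorname{tr}f_\gamma(Y^\dagger Y).$$

**Lemma 5 (Truncated logarithm).**

(i) The function $f_\gamma$ is increasing and concave, and $f_\gamma(\lambda)\le\min(\lambda,\ \lambda/2+\gamma)$.

(ii) If $\|Y\|=1$, then $\int_0^1H_\gamma(Y)\,d\gamma/\gamma=2+S(Y)$.

(iii) If $Y(z)$ is holomorphic, then $H_\gamma(Y(z))$ is subharmonic.

*Proof.* Part (i) is immediate. Part (ii) follows from $\int_0^1f_\gamma(\lambda)\,d\gamma/\gamma=2\lambda-\lambda\ln\lambda$ for $0\le\lambda\le1$. For (iii), the singular values of $Y$ satisfy
$$\sum_a\ln^+(\sigma_a^2/x)=\max_{k\ge0}\big(2\ln\|{\wedge^k}Y\|_{\rm op}-k\ln x\big).$$
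The logarithm of the norm of a holomorphic matrix is subharmonic. Taking a finite maximum and integrating over $x$ preserve this property. ∎

*Proof of Theorem 3.* Choose Schmidt bases in which $\psi$ is $M=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, with $\sigma_a>0$, and $U=\operatorname{diag}(u_1,\dots,u_r)$. For an $r\times r$ matrix $Y$, let $Y_y$ be its unnormalised image on record $y$. This is linear in $Y$, and $\sum_y\|Y_y\|^2=\|Y\|^2$. Define
$$q(Y)=\sum_{y\in\mathcal E}\|Y_y\|^2,\qquad D_\gamma(Y)=H_\gamma(Y)-\sum_{y:\,p_y>0}p_y\,H_\gamma\big(Y_y/\sqrt{p_y}\big).$$
The weights $p_y=\|M_y\|^2$ stay fixed as $Y$ varies. Put $R=d\,\mathbb P_\psi(\mathcal E)$. We must bound $q(UM)$.

1. *The deficit is nonnegative.* Give each node of the protocol its probability $\omega$ on input $M$, and the value $\omega H_\gamma(Y'/\sqrt\omega)$, where $Y'$ is the image of $Y$ at that node. The value is $0$ if $\omega=0$. A measurement by Alice splits both $\omega$ and $Y'^\dagger Y'$ into sums over the children. A measurement by Bob does the same for $\omega$ and $Y'Y'^\dagger$. Since $\operatorname{tr}f_\gamma$ is concave and increasing on positive matrices, the children's values sum to at most the parent's. Thus $D_\gamma(Y)\ge0$ for every $Y$. By Lemma 5(ii),
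$$\int_0^1D_\gamma(M)\,\frac{d\gamma}\gamma=\ell.\tag{3}$$

2. *For small singular values, the deficit bounds detection.* Suppose $\|Y\|_{\rm op}^2\le\gamma$, so that $H_\gamma(Y)=\sum_y\|Y_y\|^2$. By Lemma 5(i), the term subtracted for $y$ is at most $\|Y_y\|^2$. For $y\in\mathcal E$ it is also at most $\frac12\|Y_y\|^2+\gamma dp_y$, because $Y_y$ has rank at most $d$. Hence
$$q(Y)\le2D_\gamma(Y)+2\gamma R.\tag{4}$$

3. *A disc through $M$.* Define a diagonal matrix $N(z)$ for $|z|\le1$. If $\sigma_a^2\le\gamma$, its entry is $\sigma_a$. Otherwise its entry is
$$N_a(z)=\sqrt\gamma\;\frac{1+\beta_a\bar u_az}{\beta_a+\bar u_az},\qquad\beta_a=\frac{\sqrt\gamma}{\sigma_a}\in(0,1).$$
Then $N(0)=M$. The nonconstant entries have modulus at least $\sqrt\gamma$ in the disc and exactly $\sqrt\gamma$ on the circle. So $H_\gamma(N(z))$ is a constant plus $2\gamma\sum\ln|N_a(z)|$, summed over these entries. This is harmonic away from the poles. By Lemma 5(iii), $D_\gamma(N(z))$ is superharmonic there.

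4. *The centre bounds the circle.* The poles $z_a$ lie in the open disc and differ from $0$. For $t>0$, add
$$t\sum_a\ln\left|\frac{1-\bar z_az}{z-z_a}\right|$$
to $D_\gamma(N(z))$. Since $D_\gamma\ge0$, the result tends to $+\infty$ at the poles, so it is superharmonic on the whole disc. It is continuous near the circle, where the added term vanishes. Apply the mean-value inequality and let $t\to0$. With $\mathbb E_z$ denoting the uniform average over $|z|=1$, we get
$$\mathbb E_z\,D_\gamma(N(z))\le D_\gamma(M).\tag{5}$$

5. *The error is a Fourier coefficient.* On the circle, each nonconstant entry has the expansion
$$N_a(z)=\sqrt\gamma\,\big[\beta_a+(1-\beta_a^2)u_a\bar z+\cdots\big]$$
in powers of $\bar z$. Therefore
$$\mathbb E_z[zN(z)]=UV_\gamma,\qquad V_\gamma=\sqrt\gamma\,(1-\gamma M^{-2})_+ .$$
The form $q$ is convex and unchanged by phases, and (4) applies on the circle. With (5), this gives
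$$q(UV_\gamma)\le\mathbb E_z\,q(N(z))\le2D_\gamma(M)+2\gamma R.\tag{6}$$

6. *Adding up the scales.* Direct integration gives $\int_0^{\lambda_{\max}}V_\gamma\,d\gamma/\gamma=\frac43M$. Put $\gamma_0=e^{-4}/r$, so that $\ln(\lambda_{\max}/\gamma_0)=\Delta+4$. The part of the integral below $\gamma_0$ has norm at most $2\sqrt{\gamma_0r}=2e^{-2}$. Now $\sqrt q$ is a seminorm bounded by the norm. By (6), the Cauchy–Schwarz inequality and (3),
$$\tfrac43\sqrt{q(UM)}\le\int_{\gamma_0}^{\lambda_{\max}}\!\sqrt{2D_\gamma(M)+2\gamma R}\;\frac{d\gamma}\gamma+2e^{-2}\le\sqrt{2(\Delta+4)(\ell+R\lambda_{\max})}+2e^{-2}.$$
Squaring gives $q(UM)\le\frac94(\Delta+4)(\ell+R\lambda_{\max})+\frac92e^{-4}$. Finally, $\frac92e^{-4}<\frac1{12}$. ∎

### A.4 The two converses

Given the refined record of a run on perfect inputs, the stored state is a pure state $\mu$. The state $\mu\otimes\Phi^{\otimes w}$ has the same spread as $\mu$. This is at most $\Delta_*$, where $\Delta_*=m$ in general and $\Delta_*=0$ for a flat protocol. With $\Delta_*$ in place of $\Delta$, Theorem 3 can be averaged over records.

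*Proof of the limits in Theorem 1.* Apply Theorem 3 to one check. Take $U$ to be $Z$ on one qubit of the block, and $\mathcal E$ to be rejection. Then $\mathbb P_\psi(\mathcal E)=0$, and the mean entropy loss satisfies
$$\tfrac18\le3(\Delta_*+4)\,\ell+\tfrac1{12},\qquad\text{so}\qquad\ell\ge\frac1{72(\Delta_*+4)} .$$
The block is returned exactly, so this loss comes from the probe. Its entropy starts at no more than $m\ln2$ and stays nonnegative. Summing over checks bounds the expected lifetime by $72(\Delta_*+4)\,m\ln2\le50m(\Delta_*+4)$. ∎

**Lemma 6 (Good pairs need Schmidt rank).** Suppose $k$ pairs are in a mixture of states of Schmidt rank at most $2^m$, and each pair has fidelity at least $\tau\in(1/2,1)$. Then $k\,(1-h(\tau))\le m$.

*Proof.* Measure all the pairs in the Bell basis, and let $W$ count the results $\Phi$. Any $j$ given pairs all give $\Phi$ with probability at most $2^{m-j}$ [21]. For $x>0$, Jensen's inequality and expansion over subsets give
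$$(1+x)^{\tau k}\le\mathbb E(1+x)^W\le2^m(1+x/2)^k .$$
Set $1+x=\tau/(1-\tau)$ and take logarithms. ∎

*Proof of Theorem 2(b).* Suppose the loss is at most $p$, where $p>0$. Put
$$k=\lfloor m/\kappa\rfloor,\qquad w=2m+k+10\le13m/\kappa,$$
and cut time into windows of $w$ steps.

1. *A window with small loss.* On the perfect stream, a window is an LOCC operation on $\mu\otimes\Phi^{\otimes w}$. Its output is the new memory together with the pairs released in the window. The memory entropies telescope, so the mean entropy losses of the first $n$ windows sum to at most $(nw-\mathbb ER_{nw})\ln2$. Since $\ln2<1$, some window has mean loss at most $pw$.

2. *The attack.* The network sends perfect pairs until this window. From then on it sends $|00\rangle$ or $|11\rangle$, independently and with equal probability. In the window, the average input equals $U\Phi^{\otimes w}$ averaged over uniform $Z$ strings $U$. Each such $U$ commutes with Alice's reduced state.

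3. *The users keep releasing.* Let $\mathcal E$ be the event that at most $k$ pairs are released in the window. If the protocol stops, regard its remaining inputs as discarded. We may take $d=2^{m+k}$, and $\lambda_{\max}\le2^{-w}$. Averaging Theorem 3 over $U$ and the earlier record shows that, under the attack,
$$\mathbb P(\mathcal E)\le3(\Delta_*+4)\big(pw+2^{-m-10}\big)+\frac1{12}\le\frac{39(\Delta_*+4)\,mp}\kappa+0.1 .$$

4. *Some released pair is bad.* No entanglement arrives after the attack begins, and LOCC cannot raise Schmidt rank. From the end of the window onwards, given the records, the pairs released in it are therefore in a mixture of states of Schmidt rank at most $2^m$. Outside $\mathcal E$ there are more than $m/\kappa$ of them. By Lemma 6, at least one is bad.

If $p<\kappa/[100m(\Delta_*+4)]$, the risk thus exceeds $1/2$. Setting $\Delta_*=m$ and $\Delta_*=0$ gives the two bounds. ∎
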